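\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{problem*}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\INT}{\mathrm{INT}}
\newcommand{\eint}{\varepsilon_{\mathrm{int}}}
\newcommand{\egap}{\varepsilon_{\mathrm{gap}}}
\newcommand{\im}{\mathrm{i}}

\title{The Limits of Interleaving under Recharging Payoffs:\\ Sharp Approximation Ratios and LP Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandits with recharging payoffs, a player pulls $k$ arms per round, and the payoff of an arm grows with the time since its last pull, up to a recovery time $D$. Papadigenopoulos, Caramanis, and Shakkottai round an LP relaxation into an \emph{interleaved} schedule, in which every arm becomes a candidate periodically. They lose a fraction of about $1/\sqrt{2\pi k}$ of the optimal payoff. We determine how far this method can be taken, including the leading constant, in every regime where $k$ and $D$ grow. With unrestricted recovery times, the best interleaved policy loses a $(1+o(1))(12\pi k^2\ln k)^{-1/3}$ fraction of the optimum in the worst case. When $D=k^{o(1)}$, the loss is $(1+o(1))\,k^{-1}\sqrt{D/(8\pi\ln D)}$. In the latter regime we prove that this is also the worst-case gap of the LP, so no policy of any kind has a better guarantee against the relaxation. Our lower bounds are unconditional, and a single polynomial-time algorithm matches them.
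\end{abstract}

\section{Introduction}

A platform that fills $k$ slots a day must account for fatigue: an item shown yesterday is worth less than the same item after a week of rest. A convenient way to plan in this setting is to give each item a fixed calendar, such as every fifth day, and to skip the least valuable items on overbooked days. Such a plan is easy to store, and a skipped appearance has no effect on later dates. We study how much payoff these plans must give up, in the following model \cite{KI18,SLZZ21,PCS22}.

\begin{problem*}[Planning under recharging payoffs, $k$-RB]
Each of $n>k$ arms has a known non-decreasing function $p_i:\mathbb N\to[0,1]$, which is constant from $D$ onwards. Playing arm $i$ exactly $\tau$ rounds after its previous play yields $p_i(\tau)$. All arms count as played at time $0$. The player selects at most $k$ arms per round and maximizes the total payoff.
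\end{problem*}

The Randomize-Then-Interleave algorithm of Papadigenopoulos, Caramanis, and Shakkottai \cite{PCS22} reads a period for each arm from an LP relaxation, and shifts the resulting calendars by independent random offsets. Its long-run approximation ratio is
\[
\gamma_k=1-\frac{k^k}{e^kk!}\approx 1-\frac1{\sqrt{2\pi k}}.
\]
One could try to improve on it by correlating the offsets, by also changing the periods, or by abandoning calendars and rounding the LP in some other way. We prove a sharp limit for each approach.

\subsection{Background and Related Work}

Kleinberg and Immorlica \cite{KI18} introduce recharging payoffs and give an approximation scheme for $k=1$ and concave functions. Basu et al.\ \cite{BSSS19} treat step functions, for which interleaved scheduling is developed in \cite{PC21}. Exact planning is NP-hard \cite{KM26}. For general $k$, Simchi-Levi et al.\ \cite{SLZZ21} obtain the ratio $1-O(1/\sqrt k)$. The ratio $\gamma_k$ of \cite{PCS22} improves their constant and is, to our knowledge, the best published guarantee for large $k$. See \cite{FGPZ23} for an extension of the model.

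The closest lower bound is also in \cite{SLZZ21}: \emph{purely periodic} policies, whose calendars may never overbook a round, lose $\Omega(1/\sqrt{k\ln k})$ against the relaxation. That bound does not apply to interleaved policies, and indeed our algorithm beats it polynomially. Two of our ingredients appear in that work, namely coprime periods as an obstruction and the rounding of long periods to the form $c2^j$. Merging tasks of equal period is standard in windows and pinwheel scheduling \cite{BL03,Kaw26}, and so is sharing one channel between two periods \cite{HRTV92}. Fetik \cite{Fet26} studies a different asymptotic question, with one channel and a growing minimum period. Rates of convergence to the LP value for general restless bandits are studied in \cite{GGY21}.

\subsection{Technical Contributions}

We first observe that correlating the offsets does not help by itself. If the periods of the LP are kept, then $\gamma_k$ is the best possible ratio for every $k$ (Proposition~\ref{prop:fixed}). Our main results are expressed through
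\[
\Lambda(k,D)=\min_{3\le P\le D}\left\{k\sqrt{\frac{8\pi\ln P}{P}}+\frac P3\right\}.
\]
We prove that the best interleaved policy, with arbitrary periods and offsets, loses a $(1+o(1))/\Lambda(k,D)$ fraction of the payoff in the worst case, as $\min\{k,D\}\to\infty$. The upper bound is achieved in polynomial time against the LP value (Theorem~\ref{thm:alg}). The lower bound holds even against the true optimum (Theorem~\ref{thm:int}). Without a bound on $D$, the optimal ratio of interleaving is therefore
\[
1-\frac{1+o(1)}{(12\pi k^2\ln k)^{1/3}}.
\]
We then drop all restrictions on the policy. If $D\to\infty$ and $D=k^{o(1)}$, the worst-case ratio between the optimal payoff and the LP value is
\[
1-\frac{1+o(1)}{k}\sqrt{\frac{D}{8\pi\ln D}}
\]
(Theorem~\ref{thm:gap}). In this regime, interleaving is an asymptotically optimal way to round the LP.

\subsection{Key Ideas and Intuition}

\paragraph{One coin per prime.} The loss of interleaving comes from fluctuations in the number of candidates. With independent offsets, the variance can be of order $k$. However, $c/q$ arms of period $c$ can together imitate one arm of period $q$, for any prime $q$ dividing $c$. After this reduction, each prime contributes one Bernoulli variable. By the Chinese remainder theorem, these variables cannot cancel each other. Thus $N$ primes cost about $\sqrt{N/(8\pi)}$ plays per round.

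\paragraph{Paying to remove a prime.} Stretching a prime period $q$ to $q+1$ removes its coin, at a relative cost of about $1/q$ for the affected arms. Our algorithm does so above a random threshold. Our lower bound assigns values to the primes so that no choice of stretched arms is profitable. It must also rule out that stretched arms compensate for the fluctuations of the others.

\paragraph{Arbitrary policies.} Large payoffs force any good schedule to be periodic on most windows of polynomial length. On such a window, the residues modulo different primes have only bounded independence. Moreover, a schedule can create heavy tails by playing many arms together. We show that bounded independence almost preserves the expected absolute value of a sum from below, with no assumption on the tails.

\section{Preliminaries}

\paragraph{The relaxation.} Let $\opt(T)$ be the optimal payoff over $T$ rounds, and let $\opt=\limsup_T\opt(T)/T$. Let $V^*$ be the value of
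\begin{equation}\tag{LP}\label{lp}
\max_{x\ge0}\ \sum_{i,\tau}p_i(\tau)x_{i,\tau}\qquad\text{s.t.}\qquad\sum_{i,\tau}x_{i,\tau}\le k,\qquad\sum_\tau\tau x_{i,\tau}\le1\quad\forall i.
\end{equation}

\begin{lemma}[\cite{PCS22}]\label{lem:lp}
We have $\opt(T)\le TV^*$. One can compute, in time polynomial in $D$ and the input size, an optimal solution $x^*$ supported on $\tau\le D$ with the following property. Except for at most one \emph{irregular} arm $\iota$, every arm in the support has a single non-zero variable, $x^*_{i,\tau_i}=1/\tau_i$.
\end{lemma}

We call the latter arms \emph{regular}, and $\tau_i$ is the \emph{critical delay} of arm $i$.

\begin{definition}[Interleaved policies]
An interleaved policy initially assigns to each arm, possibly at random, a period $d_i\in\mathbb N\cup\{\infty\}$ and an offset $r_i$. A finite period must satisfy $p_i(d_i)>0$. The \emph{candidates} of round $t$ are the arms with $d_i<\infty$ and $t\equiv r_i\pmod{d_i}$. In each round the policy plays at most $k$ candidates, chosen by an arbitrary rule.
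\end{definition}

Without the condition $p_i(d_i)>0$, taking $d_i=1$ would make every policy interleaved. The algorithm of \cite{PCS22} is interleaved, once arms that contribute nothing to the LP value are discarded.

Let $\INT$ be the supremum, over interleaved policies, of the upper limit of the expected average payoff. Thus $\INT\le\opt\le V^*$. Taking suprema over instances with parameters $k,D$ and $V^*>0$, we define
\[
\eint(k,D)=\sup\left(1-\frac{\INT}{\opt}\right),\qquad\egap(k,D)=\sup\left(1-\frac{\opt}{V^*}\right).
\]
These ratios are invariant under scaling, so our examples may use payoffs larger than $1$.

\paragraph{Notation and standard estimates.} We write
\[
\kappa=1/\sqrt{8\pi},\qquad h(P)=\kappa\sqrt{P/\ln P},\qquad\text{so that}\qquad\Lambda=\min_{3\le P\le D}\{k/h(P)+P/3\}.
\]
Unless stated otherwise, asymptotics refer to $\min\{k,D\}\to\infty$ with accuracy parameters such as $\eta$ and $J$ held fixed. Implied constants may depend on those parameters. Let $q^+(c)$ be the largest prime factor of $c\ge2$, and let $\varpi(x)$ count the primes up to $x$. By the prime number theorem,
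\begin{equation}\label{eq:pnt}
\varpi(uP)=(u+o(1))\,P/\ln P\qquad\text{as $P\to\infty$, uniformly in }u\in[0,1].
\end{equation}
The next three facts are justified in Appendix~\ref{app}.

\begin{fact}\label{fact:clt}
Let $Y$ be a sum of independent, centered, $[-1,1]$-valued variables, and let $v$ be its variance. Then $\E Y^+=\frac12\E|Y|$ differs from $\sqrt{v/(2\pi)}$ by at most $1$.
\end{fact}

\begin{fact}\label{fact:primes}
(a) $\sum_{2\le c\le x}1/q^+(c)=O(x/\ln^3x)$.
(b) Fix $\eta,K>0$ and $J\in\mathbb N$. Only $O(P/\ln^2P)$ integers $2\le c\le KP$ satisfy both $q^+(c)>\eta P$ and $\max_{1\le s\le J}q^+(c+s)>\eta P$.
\end{fact}

\begin{fact}\label{fact:lambda}
We have $\Lambda\to\infty$, and the minimizer $P$ satisfies $P\to\infty$ and $P=o(k)$. With $D_k=(12\pi k^2\ln k)^{1/3}$, we have $\Lambda\sim k/h(D)+D/3$ for $D\le D_k$, and $\Lambda\sim D_k$ for $D\ge D_k$.
\end{fact}

\section{Improved Planning via Correlated Offsets}\label{sec:alg}

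Our algorithm, ``Merge-Then-Interleave'', groups the arms into families that never collide internally, and shifts each family as a whole.

\begin{definition}[Blocks and lanes]
A \emph{block of period $c$} is a set of arms, with periods and offsets, whose candidate times are pairwise disjoint and lie in one residue class modulo $c$. Its \emph{load} is $\sum_i1/d_i$, and it is \emph{full} if the load is $1/c$. A \emph{lane} is a block of period $1$.
\end{definition}

A single arm of period $c$ is a full block of period $c$, and any block can be regarded as a lane. We use two operations.
\begin{itemize}
\item If $c'$ divides $c$, up to $c/c'$ blocks of period $c$ can be \emph{merged} into a block of period $c'$, by shifting them to the residues $0,c',2c',\dots$ modulo $c$. Merging exactly $c/c'$ full blocks gives a full block.
\item A full block of period $c$ can be \emph{stretched} to a full block of period $c+1$. We shift it to residue $0$ and multiply all its periods and offsets by $(c+1)/c$.
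\end{itemize}

Fix $\eta\in(0,1)$. Let $L$ be an integer in $[\Lambda-2,\Lambda]$, and put
\[
P=\min\{L,D\},\qquad M=\lceil L/\eta\rceil,\qquad A=\min\{D,2M\}.
\]
Then $P\to\infty$ and $A\le4P/\eta$. The definition of $\Lambda$ gives $L\le k/h(P)+P/3$, and hence
\begin{equation}\label{eq:L}
\tfrac23h(P)\le h(P)\Big(1-\frac P{3L}\Big)\le\frac kL.
\end{equation}
In particular, $k/L\to\infty$ and $A=o(k)$.

\paragraph{Algorithm 1: Merge-Then-Interleave.}
\begin{enumerate}
\item Compute $x^*$. Give the irregular arm, if any, period $\tau$ with probability $\tau x^*_{\iota,\tau}$, and period $\infty$ otherwise, as in \cite{PCS22}. It forms its own lane. Each regular arm with $\tau_i\le2M$ gets period $\tau_i$.
\item For each regular arm with $\tau_i>2M$, choose $j\ge1$ with $M<\tau_i/2^j\le2M$. Give it period $c2^j$, where $c=\lceil\tau_i/2^j\rceil$. For each $c\in(M,2M]$, and for $j$ decreasing to $1$, merge the blocks of period $c2^j$ in pairs into blocks of period $c2^{j-1}$. An unpaired block is set aside as a \emph{scrap} lane.
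\item All other blocks of regular arms are now full and have periods $c\le A$. For each $c$, merge them, $c$ at a time, into full lanes. Fewer than $c$ blocks remain; call them \emph{residual}.
\item Draw $Q$ uniformly from $[0,L]$. Simultaneously for all $c$ with $q^+(c)>\max\{Q,\eta P\}$, stretch the residual blocks of period $c$.
\item For each $2\le c\le A+1$, let $q=q^+(c)$. Merge the residual blocks now of period $c$, $c/q$ at a time, into full blocks of period $q$. Merge those left over into one scrap lane.
\item For each prime $q$, merge the full blocks of period $q$ from Step 5, $q$ at a time, into full lanes. Merge those left over into one \emph{partial} lane.
\item Shift each lane independently and uniformly modulo the least common multiple of the periods of its arms. In every round, play the (at most) $k$ candidates with the largest values $p_i(d_i)$.
\end{enumerate}

The algorithm runs in polynomial time. We credit a play of arm $i$ with $p_i(d_i)$. In a round $t\ge D$, the true delay of a candidate is at least $\min\{d_i,D\}$, so its payoff is at least its credit. Discarding arms with $p_i(d_i)=0$ does not change the total credit and makes the policy interleaved. We keep those arms in the analysis.

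\subsection{Approximation Analysis: The Number of Candidates}

\begin{lemma}\label{lem:overflow}
Let $S$ be the number of candidates in a fixed round. If $\min\{k,D\}$ is large enough, then $\E(S-k)^+\le(1+2\sqrt\eta)\,k/L$.
\end{lemma}
\begin{proof}
Condition on $Q$. Then $S$ is a sum of independent Bernoulli variables, one per lane. The irregular lane has mean $\sum_\tau x^*_{\iota,\tau}$, and every other lane has mean equal to its load. Since periods were only increased, $\E[S\mid Q]\le k$.

Full lanes have variance zero. The scrap lanes of Step 2 have total load at most $\sum_{M<c\le2M}\sum_{j\ge1}1/(c2^j)\le1$. Those of Step 5 have total load at most $\sum_{2\le c\le A+1}1/q^+(c)=o(P/\ln P)$, by Fact~\ref{fact:primes}(a). The variance of a lane is at most its load, and also at most $1/4$.

It remains to count the primes in Step 6. An unstretched period $c$ contributes a prime of size at most $\max\{\min\{Q,D\},\eta P\}$. A stretched period $c$ contributes $q^+(c+1)$. By Fact~\ref{fact:primes}(b), this is at most $\eta P$ for all but $o(P/\ln P)$ values of $c$. Since $Q\le L$, we have $\min\{Q,D\}=\min\{Q,P\}$. So \eqref{eq:pnt} gives, uniformly in $Q$,
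\[
\operatorname{Var}(S\mid Q)\le\frac P{4\ln P}\big(\min\{Q/P,1\}+\eta+o(1)\big).
\]
By Fact~\ref{fact:clt} and $h(P)\to\infty$,
\[
\E[(S-k)^+\mid Q]\le h(P)\big(\sqrt{\min\{Q/P,1\}}+\sqrt\eta+o(1)\big).
\]
Finally, $\E\sqrt{\min\{Q/P,1\}}=1-P/(3L)$, and the claim follows from \eqref{eq:L}.
\end{proof}

\subsection{Approximation Analysis: Charging Each Arm Once}

Stretching and overbooking each cost about $1/L$. To obtain the sharp constant, we make sure that no arm pays for both.

Call the irregular arm and the arms of residual blocks \emph{protected}. They occupy at most $Z=3A+1=o(k)$ lanes: at most $A$ full lanes, $A$ scrap lanes, $A$ partial lanes, and the irregular lane. The algorithm earns at least as much credit as the following rule. Play all protected candidates, and fill the remaining slots with a uniformly random subset of the other candidates.

Under this rule, the irregular arm earns exactly its LP contribution in expectation. Step 2 reduces the rate $1/\tau_i$ of a regular arm by a fraction of at most $1/M\le\eta/L$. A residual block of period $c$ is stretched with probability at most $c/L$, and then loses a $1/(c+1)$ fraction of its rate. Hence a protected arm loses at most a $(1+\eta)/L$ fraction of its LP contribution.

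An unprotected candidate is skipped with probability at most $(S-k)^+/(k-Z)$. Its lane does not depend on $Q$ and is shifted independently of the other lanes. Conditioning on its being a candidate therefore raises $\E(S-k)^+$ by at most $1$. By Lemma~\ref{lem:overflow}, such an arm loses a fraction of at most
\[
\frac\eta L+\frac{(1+2\sqrt\eta)k/L+1}{k-Z}=\frac{1+2\sqrt\eta+\eta+o(1)}{\Lambda}.
\]
Summing over the arms and applying Lemma~\ref{lem:lp}, we obtain our upper bound.

\begin{theorem}\label{thm:alg}
Fix $\eta\in(0,1)$, and let $\min\{k,D\}$ be large enough. In every round $t\ge D$, the expected payoff of Algorithm 1 is at least $(1-(1+4\sqrt\eta)/\Lambda)V^*$. Over any horizon $T$, it collects at least
\[
\Big(1-\frac{1+4\sqrt\eta}{\Lambda(k,D)}\Big)\opt(T)-kD.
\]
Consequently, both $\eint(k,D)$ and $\egap(k,D)$ are at most $(1+o(1))/\Lambda(k,D)$.
\end{theorem}

\section{Matching Lower Bounds for Interleaving}

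We use the following coupling. Let $f$ be a non-negative integer random variable with mean $u<1$. Since $\Pr[f\ge1]\le u$, extra randomness yields a Bernoulli variable $B$ of mean $u$ which equals $1$ whenever $f\ge1$. Then
\begin{equation}\label{eq:coupling}
\E[f\mid B]=B.
\end{equation}

\subsection{Keeping the Critical Delays}

\begin{proposition}\label{prop:fixed}
For every $k\ge1$ and $\delta>0$, there is an instance on which every interleaved policy with $d_i\in\{\tau_i,\infty\}$ has long-run average payoff at most $(\gamma_k+\delta)\opt$.
\end{proposition}
\begin{proof}
Fix $N>k$ and $\eta>0$. For large $P$, take primes $q_1<\dots<q_N$ in $[P,(1+\eta)P]$. Create $\lfloor kq_j/N\rfloor$ arms with payoff $\mathbf 1[\tau\ge q_j]$ for each $j$. Their rates $1/q_j$ sum to at most $k$, so their critical delays are the $q_j$. Since $kP-N\le n\le kq_N$, every arm can be played once every $q_N$ rounds. Hence $\opt\ge(kP-N)/((1+\eta)P)$.

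Fix any offsets. At a uniformly random time modulo $\prod_jq_j$, the candidate counts $f_j$ of the $N$ groups are independent, with means at most $k/N$. By \eqref{eq:coupling} and Jensen's inequality, the average payoff is at most
\[
\E\min\Big\{k,\sum_jf_j\Big\}\le\E\min\{k,\mathrm{Bin}(N,k/N)\}.
\]
As $N\to\infty$, the right side tends to $\E\min\{k,\mathrm{Poisson}(k)\}=\gamma_kk$. Take $N$ large, $\eta$ small, and then $P$ large.
\end{proof}

\subsection{A Family of Hard Instances}\label{sec:family}

Both of our main lower bounds use the following family. Take odd primes $q_1<\dots<q_N\le D$, with $N$ even and $N/2<k$, and \emph{bonuses} $b_1,\dots,b_N>0$. Put
\[
m_j=\begin{cases}(q_j+1)/2&j\text{ odd},\\(q_j-1)/2&j\text{ even},\end{cases}\qquad\theta_j=\frac{m_j}{q_j},\qquad U=k+\sum_jb_j.
\]
\emph{Class $j$} consists of $m_j$ arms with payoff $(1+b_jq_j/m_j)\,\mathbf 1[\tau\ge q_j]$. There are also $k-N/2$ \emph{fillers} with constant payoff $1$. Since $\theta_j=\frac12\pm\frac1{2q_j}$ with alternating signs,
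\begin{equation}\label{eq:theta}
\frac N2\le\Theta:=\sum_j\theta_j\le\frac N2+\frac16,\qquad\theta_j(1-\theta_j)=\frac14-\frac1{4q_j^2}.
\end{equation}
A play is \emph{paid} if its payoff is positive. A paid play earns one unit, plus a bonus of $b_jq_j/m_j$ if the arm belongs to class $j$. If at most $S$ class arms have paid plays in a round, that round earns at most $k-(N/2-S)^+$ units.

\begin{lemma}\label{lem:value}
We have $V^*\ge U$ and $\opt\ge U-2\max_jb_j/q_1$.
\end{lemma}
\begin{proof}
In \eqref{lp}, set $x_{i,q_j}=1/q_j$ for the arms of class $j$. Spread the remaining capacity $k-\Theta\in[0,k-N/2]$ over the fillers at delay $1$. This solution has value $U$.

For the second claim, play all fillers in every round, and let classes $j$ and $j+1$ share one slot for each odd $j$. Class $j$ gets the rounds with $\lfloor\theta_jt\rfloor>\lfloor\theta_j(t-1)\rfloor$, and class $j+1$ gets the rest. Each class uses its arms in cyclic order. Any $q_j$ consecutive rounds contain $m_j$ rounds of class $j$. Since $1-\theta_j\le\theta_{j+1}$, any $q_{j+1}$ consecutive rounds contain at most $\lceil(1-\theta_j)q_{j+1}\rceil\le m_{j+1}$ rounds of class $j+1$. So all plays after the first play of each arm are paid.

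In the long run, we earn $k$ units per round and the full bonus $b_j$ of each odd class. Class $j+1$ loses a fraction $1-(1-\theta_j)/\theta_{j+1}\le2(1/q_j-1/q_{j+1})$ of its bonus. These fractions sum to at most $2/q_1$.
\end{proof}

The next lemma says that the fluctuations of integer counts survive small non-negative perturbations.

\begin{lemma}\label{lem:fluct}
Let $(f_j,g_j)_{j\le N}$ be independent pairs of non-negative, finitely supported random variables. Suppose that $f_j$ is integer-valued with mean $u_j<1$, and let $X=\sum_j(f_j+g_j)$. Then
\[
\tfrac12\E|X-\E X|\ge\sqrt{v/(2\pi)}-1,\qquad\text{where }v=\Big(\sum_j\big(u_j(1-u_j)-2\E g_j\big)\Big)^+.
\]
\end{lemma}
\begin{proof}
Construct $B_j$ as in \eqref{eq:coupling}, independently for each $j$. Then $\E[f_j+g_j\mid B_j]$ is a constant plus $s_jB_j$, where
\[
s_j\ge1-\E[g_j\mid B_j=0]\ge1-\E g_j/(1-u_j).
\]
(If $u_j=0$, take $s_j=1$.) By Jensen's inequality, $\E|X-\E X|\ge\E|\sum_js_j(B_j-u_j)|$. The right side is convex in each $s_j$ and minimized at $s_j=0$. So it does not increase when $s_j$ is replaced by $s'_j=\min\{1,s_j^+\}$. Since $(s'_j)^2\ge1-2\E g_j/(1-u_j)$, the new sum has variance at least $v$. Now apply Fact~\ref{fact:clt}.
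\end{proof}

\subsection{Allowing Arbitrary Periods}

Fix $\eta\in(0,1/2)$ and $J\in\mathbb N$. In this subsection, $P$ denotes the minimizer in the definition of $\Lambda$. Call a prime $q\in(\eta P,P]$ \emph{isolated} if none of $q+1,\dots,q+J$ has a prime factor above $\eta P$. Let $q_1<\dots<q_N$ be the isolated primes, omitting one if needed to make $N$ even. By \eqref{eq:pnt} and Fact~\ref{fact:primes}(b),
\[
N=(1-\eta+o(1))\frac P{\ln P},\qquad q_j\le\Big(\eta+\frac jN+o(1)\Big)P\quad\text{uniformly in }j.
\]
Fact~\ref{fact:lambda} gives $N\to\infty$ and $N/2<k$. We choose
\[
a_j=\kappa\big(\sqrt j-\sqrt{j-1}\big),\qquad b_j=(q_j+1)a_j.
\]
We have $\sum_ja_j=\kappa\sqrt N$ and $\sum_jja_j=(\frac13+o(1))\kappa N^{3/2}$. Therefore
\begin{equation}\label{eq:U}
\frac U{\kappa\sqrt N}\le\frac k{\kappa\sqrt N}+\Big(\frac13+\eta+o(1)\Big)P\le(1+3\eta+o(1))\Lambda.
\end{equation}
Moreover, $b_j\le\kappa(P+1)$ and $q_1>\eta P$, so Lemma~\ref{lem:value} gives $\opt\ge U-O(1)$.

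\begin{lemma}\label{lem:int}
On this instance, $\INT\le U-(1-6/\sqrt J)\,\kappa\sqrt N+O(1)$.
\end{lemma}
\begin{proof}
Average payoffs are bounded, so by Fatou's lemma it suffices to consider fixed periods and offsets. An arm of class $j$ has $d_i\ge q_j$. Call it \emph{exact} if $d_i=q_j$, \emph{near} if $q_j<d_i\le q_j+J$, and \emph{far} otherwise. Let $e_j$ and $\varphi_j$ be the fractions of exact and far arms in class $j$.

\emph{Lost bonuses.} An arm of class $j$ earns a long-run bonus of at most $(b_j/m_j)(q_j/d_i)$ per round. Let $\Gamma$ be the amount by which the sum of these bounds falls short of $\sum_jb_j$. A non-exact arm loses at least a $1/(q_j+1)$ fraction of its share $b_j/m_j$. For large $P$, a far arm loses at least a $J/(2(q_j+1))$ fraction. Using $a_j\ge\kappa/(2\sqrt N)$, we get
\begin{equation}\label{eq:Gamma}
\Gamma\ge\sum_ja_j(1-e_j),\qquad\Gamma\ge\frac{J\kappa}{4\sqrt N}\sum_j\varphi_j.
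\end{equation}
If $\Gamma\ge\kappa\sqrt N$, we are done. So we may assume that $\sum_j\varphi_j\le4N/J$.

\emph{Lost units.} Let $t$ be uniform modulo a common multiple of all finite periods and all the $q_j$. Let $S$ count the class arms that are candidates at time $t$. The average payoff is at most $U-\Gamma-\E(N/2-S)^+$. Since $\E S\le\Theta$, \eqref{eq:theta} gives
\[
\E(N/2-S)^+\ge\tfrac12\E|S-\E S|-\tfrac16.
\]
Condition on the independent residues $F=(t\bmod q_\ell)_{\ell\le N}$. By the Chinese remainder theorem, the arms contribute to $\E[S\mid F]$ as follows.
\begin{itemize}
\item The exact arms of class $\ell$ contribute an integer-valued function $f_\ell\ge0$ of $t\bmod q_\ell$, with mean $u_\ell=e_\ell\theta_\ell$.
\item An arm whose period is divisible by no $q_\ell$ contributes a constant. By isolation, this covers all near arms.
\item The far arms whose period is divisible by $q_\ell$, and by no other chosen prime, contribute a function $g_\ell\ge0$ of $t\bmod q_\ell$. We have $\sum_\ell\E g_\ell\le\sum_j\varphi_j\theta_j\le4N/J$.
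\item All other arms have periods above $\eta^2P^2$. There are at most $NP$ of them, so their total contribution is non-negative with mean $o(1)$.
\end{itemize}
By \eqref{eq:theta}, $\sum_\ell u_\ell(1-u_\ell)\ge\sum_\ell e_\ell\theta_\ell(1-\theta_\ell)\ge\frac14\sum_\ell e_\ell-1$. We apply Jensen's inequality and then Lemma~\ref{lem:fluct}, with $v\ge\frac14\sum_\ell e_\ell-8N/J-1$. This yields
\begin{equation}\label{eq:units}
\E(N/2-S)^+\ge\kappa\Big(\sum_je_j\Big)^{1/2}-6\kappa\sqrt{N/J}-O(1).
\end{equation}

\emph{Adding the losses.} The $a_j$ are decreasing and $e_j\in[0,1]$. So, for a given value of $\sum_je_j$, the sum $\sum_ja_je_j$ is largest when the first coordinates are filled first. Concavity of the square root then gives $\sum_ja_je_j\le\kappa(\sum_je_j)^{1/2}$. Adding \eqref{eq:units} to the first inequality in \eqref{eq:Gamma} proves the lemma.
\end{proof}

Combining Lemma~\ref{lem:int} with $\opt\ge U-O(1)$ and \eqref{eq:U}, we obtain, for $J>36$,
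\[
1-\frac{\INT}{\opt}\ge\frac{(1-6/\sqrt J)\kappa\sqrt N-O(1)}{U}\ge\frac{1-6/\sqrt J-o(1)}{(1+3\eta)\Lambda}.
\]
Here $\eta$ can be arbitrarily small and $J$ arbitrarily large. Together with Theorem~\ref{thm:alg} and Fact~\ref{fact:lambda}, this proves our first main result.

\begin{theorem}\label{thm:int}
As $\min\{k,D\}\to\infty$, we have $\eint(k,D)=(1+o(1))/\Lambda(k,D)$. In particular, as $k\to\infty$,
\[
\sup_D\ \eint(k,D)=\frac{1+o(1)}{(12\pi k^2\ln k)^{1/3}}.
\]
\end{theorem}

\section{A Sharp LP Gap for Arbitrary Policies}

We now bound the payoff of every schedule, including those that know the horizon.

\paragraph{Bounded independence.} Gopalan, Kane, and Meka \cite{GKM15}, extending \cite{GY14}, show that bounded independence approximates the expectation of a product of bounded variables with small total variance. We use their idea of expanding the product in the sum of its logarithms. By keeping the error relative and integrating over frequencies, we obtain a statement that does not depend on the marginals.

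\begin{lemma}\label{lem:indep}
For every $\eta\in(0,1)$ there is an integer $r$ with the following property. Let $X$ be a sum of finitely many $r$-wise independent, finitely supported real variables $X_j$. Let $Y$ be a sum of independent variables with the same marginals. Then $\E|X|\ge(1-\eta)\E|Y|$.
\end{lemma}
\begin{proof}
We may assume that $\sigma=\E|Y|>0$. Let $R=\lceil4/\eta\rceil$, and define
\[
\chi_j(\alpha)=\E e^{\im\alpha X_j},\qquad v(\alpha)=\sum_j\big(1-|\chi_j(\alpha)|^2\big).
\]
For $\alpha\ge0$, independence gives
\begin{equation}\label{eq:char}
1-\alpha\sigma\le|\E e^{\im\alpha Y}|\le e^{-v(\alpha)/2}.
\end{equation}
Thus $v(\alpha)\le2$ for $\alpha\le1/(2\sigma)$. If $X'_j$ is an independent copy of $X_j$, then $1-|\chi_j(\alpha)|^2=\E[1-\cos\alpha(X_j-X'_j)]$. Also, $1-\cos\ell x\le\ell^2(1-\cos x)$ for integers $\ell$. Taking $\ell=2R$, we get $v(\alpha)\le8R^2$ on $[0,R/\sigma]$.

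Fix $\alpha$ in this interval. Write $\chi_j=|\chi_j|e^{\im\omega_j}$ and $e^{\im\alpha X_j}=e^{\im(\omega_j+\psi_j)}$, where $\psi_j\in(-\pi,\pi]$ is a function of $X_j$. Then
\[
\E\psi_j^2\le\frac{\pi^2}2\E(1-\cos\psi_j)=\frac{\pi^2}2(1-|\chi_j|)\le5(1-|\chi_j|^2).
\]
Let $\Psi=\sum_j(\psi_j-\E\psi_j)$, and let $\Psi'$ be the same sum formed from the independent variables. The summands are centered and bounded by $2\pi$, and their variances sum to at most $5v(\alpha)$. Hence $\E e^{\pm2\Psi'}\le e^{Cv(\alpha)}$ for an absolute constant $C$.

Take $r$ even. The first $r$ moments of $\Psi$ and $\Psi'$ agree, so Taylor's theorem gives
\[
|\E e^{\im\alpha X}-\E e^{\im\alpha Y}|=|\E e^{\im\Psi}-\E e^{\im\Psi'}|\le\frac{2\,\E(\Psi')^r}{r!}\le2^{1-r}\big(\E\cosh(2\Psi')-1\big)\le2^{1-r}\big(e^{Cv(\alpha)}-1\big).
\]
By \eqref{eq:char}, $1-\E\cos\alpha Y\ge1-e^{-v(\alpha)/2}$. The ratio $(e^{Cv}-1)/(1-e^{-v/2})$ is bounded on $(0,8R^2]$. So, for some $r$ depending only on $\eta$,
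\[
1-\E\cos\alpha X\ge(1-\eta/2)(1-\E\cos\alpha Y)\qquad\text{for all }\alpha\in[0,R/\sigma].
\]
Finally, we use $|x|=\frac2\pi\int_0^\infty(1-\cos\alpha x)\,\alpha^{-2}\,d\alpha$. The range $\alpha>R/\sigma$ contributes at most $2\sigma/R\le\eta\sigma/2$ to $\E|Y|$. Therefore $\E|X|\ge(1-\eta/2)^2\sigma\ge(1-\eta)\sigma$.
\end{proof}

\paragraph{The instance.} Fix $\eta\in(0,1)$, and take $r$ from Lemma~\ref{lem:indep}. Let $D$ be large, with $D\le k^{1/(2r+4)}$. In the family of Section~\ref{sec:family}, use all odd primes up to $D$, omitting one if needed, so that $N\sim D/\ln D$. Set
\[
W=D^{2r},\qquad\beta=(W+1)N,\qquad b_j=\beta m_j.
\]
Then $U\le k+2D^{2r+3}=(1+o(1))k$.

Let $\Delta=\sum_{a=1}^{D^r}\Delta_a$, where the $\Delta_a$ are independent and $\Delta_a$ is uniform on $\{0,\dots,a-1\}$. We have $0\le\Delta\le W$, and $\Delta$ is exactly uniform modulo every $a\le D^r$. By the Chinese remainder theorem, the residues $\Delta\bmod q_j$ are uniform and $r$-wise independent.

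\paragraph{Holes and clean windows.} Fix any schedule for $T$ rounds, and let $S_t$ count the paid plays of class arms in round $t$. A paid play of an arm of class $j$ at time $t$ \emph{covers} the rounds $t-q_j+1,\dots,t$ for that arm. For a fixed arm, these intervals are disjoint and lie in $[1,T]$. A \emph{hole} is a pair consisting of a class arm and a round in $[1,T]$ that is not covered for it. Let $H$ be the number of holes. A paid play earns a bonus of $\beta$ per covered round, so the total payoff is at most
\begin{equation}\label{eq:holes}
TU-\beta H-\sum_{t=1}^T(N/2-S_t)^+.
\end{equation}
Call $s\in[1,T-W]$ \emph{clean} if the window $[s,s+W]$ contains no hole. At least $T-W-(W+1)H$ values of $s$ are clean.

\begin{lemma}\label{lem:clean}
There is a number $\lambda=(1-\eta-o(1))h(D)$, not depending on the schedule or on $T$, such that $\E(N/2-S_{s+\Delta})^+\ge\lambda$ for every clean $s$.
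\end{lemma}
\begin{proof}
For an arm of class $j$, disjoint intervals of length $q_j$ cover the whole window. So its paid plays in the window are exactly the rounds of one residue class modulo $q_j$. Hence $S_{s+\Delta}=\sum_jf_j$, where $f_j$ is a non-negative integer function of $\Delta\bmod q_j$ with mean $\theta_j$. The $f_j$ are $r$-wise independent. Apply Lemma~\ref{lem:indep} to the variables $f_j-\theta_j$, and then Lemma~\ref{lem:fluct} to their independent copies with $g_j=0$. By \eqref{eq:theta},
\[
\E(N/2-S_{s+\Delta})^+\ge\tfrac12\E|S_{s+\Delta}-\Theta|-\tfrac16\ge(1-\eta)\big(\kappa\sqrt{N-4}-1\big)-\tfrac16=:\lambda.\qedhere
\]
\end{proof}

For each value of $\Delta$, the rounds $s+\Delta$ with $s$ clean are distinct and lie in $[1,T]$. For large $D$ we have $0\le\lambda\le N$. Summing Lemma~\ref{lem:clean} over the clean $s$ therefore gives
\[
\sum_{t=1}^T(N/2-S_t)^+\ge\lambda\big(T-W-(W+1)H\big)\ge\lambda(T-W)-\beta H.
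\]
By \eqref{eq:holes}, $\opt(T)\le TU-\lambda(T-W)$, and so $\opt\le U-\lambda$. Since $V^*\ge U$ by Lemma~\ref{lem:value},
\[
1-\frac{\opt}{V^*}\ge\frac\lambda U=(1-\eta-o(1))\frac{h(D)}k.
\]
In the other direction, $h$ is increasing on $[3,\infty)$, so $\Lambda\ge k/h(D)$ and Theorem~\ref{thm:alg} applies. After rescaling $\eta$, we have our second main result.

\begin{theorem}\label{thm:gap}
For every $\eta>0$ there are $c>0$ and $D_0$ such that, whenever $D_0\le D\le k^c$,
\[
\frac{1-\eta}k\sqrt{\frac D{8\pi\ln D}}\ \le\ \egap(k,D)\ \le\ \frac{1+\eta}k\sqrt{\frac D{8\pi\ln D}}.
\]
The upper bound is achieved by a polynomial-time interleaved policy.
\end{theorem}

\section*{Conclusion and Further Directions}

We determined the worst-case loss of interleaved scheduling, with its leading constant, for all growing $k$ and $D$. The ratio $\gamma_k$ cannot be improved while the critical delays are kept. Slightly longer periods together with correlated offsets reduce the loss to $(1+o(1))/\Lambda(k,D)$, and no further. For $D=k^{o(1)}$, the same quantity is the gap of the relaxation itself.

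We have not determined the LP gap when $D$ is a large power of $k$. There, a good schedule need not stay periodic for long enough to give the independence used in Lemma~\ref{lem:clean}. Our results also leave open the exact value of the gap for small $k$.

\begin{thebibliography}{HRTV92}

\bibitem[BL03]{BL03} A.~Bar-Noy and R.~E. Ladner. Windows scheduling problems for broadcast systems. \emph{SIAM Journal on Computing}, 32, 2003.

\bibitem[BSSS19]{BSSS19} S.~Basu, R.~Sen, S.~Sanghavi, and S.~Shakkottai. Blocking bandits. In \emph{NeurIPS}, 2019.

\bibitem[Fet26]{Fet26} F.~Fetik. Pinwheel density for large minimum periods and Bamboo Garden Trimming. arXiv:2612.50834, 2026.

\bibitem[FGPZ23]{FGPZ23} A.~Foussoul, V.~Goyal, O.~Papadigenopoulos, and A.~Zeevi. Last switch dependent bandits with monotone payoff functions. arXiv:2306.00338, 2023.

\bibitem[GGY21]{GGY21} N.~Gast, B.~Gaujal, and C.~Yan. LP-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality. arXiv:2106.10067, 2021.

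\bibitem[GKM15]{GKM15} P.~Gopalan, D.~M. Kane, and R.~Meka. Pseudorandomness via the discrete Fourier transform. arXiv:1506.04350, 2015.

\bibitem[Gol10]{Gol10} L.~Goldstein. Bounds on the constant in the mean central limit theorem. \emph{Annals of Probability}, 38, 2010.

\bibitem[GY14]{GY14} P.~Gopalan and A.~Yehudayoff. Inequalities and tail bounds for elementary symmetric polynomial with applications. arXiv:1402.3543, 2014.

\bibitem[HR74]{HR74} H.~Halberstam and H.-E. Richert. \emph{Sieve Methods}. Academic Press, 1974.

\bibitem[HRTV92]{HRTV92} R.~Holte, L.~Rosier, I.~Tulchinsky, and D.~Varvel. Pinwheel scheduling with two distinct numbers. \emph{Theoretical Computer Science}, 100, 1992.

\bibitem[Kaw26]{Kaw26} A.~Kawamura. Proof of the density threshold conjecture for pinwheel scheduling. arXiv:2606.27104, 2026. Preliminary version in \emph{STOC}, 2024.

\bibitem[KI18]{KI18} R.~Kleinberg and N.~Immorlica. Recharging bandits. In \emph{FOCS}, 2018.

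\bibitem[KM26]{KM26} R.~Kleinberg and A.~Mishra. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974, 2026.

\bibitem[PC21]{PC21} O.~Papadigenopoulos and C.~Caramanis. Recurrent submodular welfare and matroid blocking semi-bandits. In \emph{NeurIPS}, 2021.

\bibitem[PCS22]{PCS22} O.~Papadigenopoulos, C.~Caramanis, and S.~Shakkottai. Non-stationary bandits under recharging payoffs: Improved planning with sublinear regret. arXiv:2205.14790, 2022.

\bibitem[SLZZ21]{SLZZ21} D.~Simchi-Levi, Z.~Zheng, and F.~Zhu. Offline planning and online learning under recovering rewards. arXiv:2106.14813, 2021.

\end{thebibliography}

\appendix

\section{Preliminaries: Omitted Proofs}\label{app}

\begin{proof}[Proof of Fact~\ref{fact:clt}]
The case $v=0$ is trivial. Otherwise, let $\xi_j$ be the summands. The mean central limit theorem \cite{Gol10} states that the Wasserstein distance between $Y/\sqrt v$ and a standard Gaussian $G$ is at most $v^{-3/2}\sum_j\E|\xi_j|^3$. Here this is at most $v^{-1/2}$. The map $y\mapsto y^+$ is $1$-Lipschitz and $\E G^+=1/\sqrt{2\pi}$, which gives the claim.
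\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:primes}]
(a) Let $y=\ln^3x$. The terms with $q^+(c)>y$ sum to at most $x/y$. By Rankin's argument, the number of other terms is at most
\[
\sum_{c:\,q^+(c)\le y}(x/c)^{3/4}\le x^{3/4}\prod_{q\le y\text{ prime}}(1-q^{-3/4})^{-1}=x^{3/4}e^{O(y^{1/4})}=x^{3/4+o(1)}.
\]

(b) We use the classical upper-bound sieve \cite[Chapter 2]{HR74}. It states that two fixed, non-proportional integer linear forms $a_1z+b_1$ and $a_2z+b_2$, with $a_1,a_2>0$, are simultaneously prime for $O(x/\ln^2x)$ integers $0\le z\le x$.

An integer $c$ as in the statement satisfies $c=aq$ and $c+s=a'q'$. Here $q$ and $q'$ are primes, $1\le s\le J$, and $a,a'\le(K+1)/\eta$ for large $P$. There are boundedly many triples $(a,a',s)$. For each triple, the positive integer solutions of $a'q'-aq=s$, if any, have the form
\[
(q,q')=(q_0+a'z/g,\ q'_0+az/g),\qquad g=\gcd(a,a'),\quad z\ge0.
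\]
The two forms are non-proportional because $s\ne0$, and $c\le KP$ forces $z=O(P)$. The sieve bound applies.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:lambda}]
Let $G(P)=k/h(P)+P/3$. Its derivative is negative exactly when
\[
w(P):=\frac{P\,h(P)}{1-1/\ln P}<\frac{3k}2.
\]
The function $w$ is continuous on $[3,\infty)$, eventually increasing, and unbounded. So, for large $k$, the function $G$ decreases up to the unique point $P_k$ with $w(P_k)=3k/2$, and increases afterwards.

This equation gives $P_k^3\sim18\pi k^2\ln P_k$. Hence $\ln P_k\sim\frac23\ln k$ and $P_k\sim D_k$. It also gives $k/h(P_k)\sim\frac23P_k$, so $G(P_k)\sim D_k$. The minimizer on $[3,D]$ is $\min\{D,P_k\}\sim\min\{D,D_k\}$. All claims follow, because $G(P)\sim G(P')$ whenever $P\sim P'\to\infty$.
\end{proof}

\end{document}
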